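\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\en}[1]{[\![#1]\!]}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for Compressed Stochastic Gradient Methods
on Decentralized Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of both complexity theorems of Sharma, Narayanan and
Balamurugan for decentralized strongly convex-strongly concave saddle point
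problems with compressed communication. These are the $\Oh(1/\epsilon)$ bound
for the restarted method C-RDPSG and the $\Oh(\log(1/\epsilon))$ bound for the
variance reduced method C-DPSVRG. The Lagrange multiplier and the compression
memory of these methods are both noisy moving averages. One elementary
inequality for such averages, used twice, eliminates them from the analysis and
leaves only the estimate for a single gradient step. No Lyapunov function has
to be designed. The proof applies to the original parameters, closes two gaps
in the original argument, and suggests a tuning of C-DPSVRG with a better
dependence on the compression factor.
\end{abstract}

\section{Introduction}

We consider $m$ nodes of a connected network that cooperate, with no server, to
solve
\begin{equation}\label{spp}
\min_{x\in\X}\max_{y\in\Y}\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y). \tag{SPP}
\end{equation}
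Here $\X\subset\mathbb R^{d_x}$ and $\Y\subset\mathbb R^{d_y}$ are compact and
convex, and $g,r$ are continuous convex functions that need not be smooth. The
smooth function $f_i$ is known only to node $i$. It is an expectation
$E f_i(x,y;\xi^i)$ in the \emph{general stochastic setting} and an average
$\frac1n\sum_{j=1}^n f_{ij}(x,y)$ in the \emph{finite sum setting}.

Sharma, Narayanan and Balamurugan \cite{snb} proposed one method with
compressed messages for each setting, C-RDPSG and C-DPSVRG. Their main results
\cite[Theorems 4.1 and 5.1]{snb} bound the complexities of these methods. The
proofs adapt the analysis of Li et al.\ \cite{proxlead}. They follow a potential
with six or eight weighted terms through one iteration, and then check a list
of feasibility conditions for each method.

\medskip\noindent\textbf{Our Contributions:}
We derive both theorems from one observation. The multiplier is a moving
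average of the gradient step, and the compression memory is a moving average of
the residual that the multiplier leaves. Measured by a discounted sum of
squares, the residual of a moving average is bounded by its input, up to noise
and initial terms (Lemma~\ref{lem:avg}). Two applications show that
communication, compression and the proximal map together amplify errors by at
most $(1-b/2)^{-1}$, where $1-b$ is the factor by which a gradient step shrinks
them. Convergence follows (Proposition~\ref{prop:main}).

The proof is self-contained, apart from textbook properties of proximal maps.
It also settles two points that the argument of \cite{snb} misses: components
$f_{ij}$ that are not convex-concave, and a first stage of C-RDPSG in which the
communication parameters vanish. In the second case the stated complexity holds
for all small $\epsilon$, and we show that it cannot hold uniformly in
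$\epsilon$. Finally, the proof yields a tuning of C-DPSVRG that improves a
factor $\sqrt\delta(1+\delta)$ to $\delta$, where $\delta$ is the compression
factor.

\medskip\noindent\textbf{Notations:}
Let $z=(x,y)$ and $f=\sum_i f_i$, and let $z^\star$ solve \eqref{spp}. The
vector $\bz$ stacks the local copies $z^1,\dots,z^m$, and $\bz^\star$ stacks $m$
copies of $z^\star$. The \emph{field} of $f_i$ is
$F_i=(\nabla_xf_i,-\nabla_yf_i)$, and $F_i(\cdot\,;\xi^i)$ and $F_{ij}$ are
defined likewise. We write $F(\bz)=(F_i(z^i))_i$ and $F^\star=F(\bz^\star)$. The
weight matrix $W$ and the averaging matrix $J=\frac1m\mathbf 1\mathbf 1^\top$
act on the node index. We write $\|u\|_B^2=u^\top Bu$, and $B^\dagger$ is the
pseudo-inverse of $B$.

Each vector has an $x$-block and a $y$-block. A pair of numbers $b=(b_x,b_y)$
acts as a diagonal matrix, so that $\|z\|_b^2=b_x\|x\|^2+b_y\|y\|^2$. Formulas
and inequalities between pairs are read in each block separately. With the
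constants of Section~\ref{sec:ass}, we put
\[
\bmu=(\mu_x,\mu_y),\qquad \Gamma=(L_{yx}^2,L_{xy}^2),\qquad
\Lambda=(L_{xx}^2,L_{yy}^2)+\Gamma,
\]
$\mu=\min\{\mu_x,\mu_y\}$, $L=\max\{L_{xx},L_{xy},L_{yx},L_{yy}\}$ and
$\kappa_f=L/\mu$. The largest eigenvalue of $I-W$ is $\lambda$, and its smallest
nonzero eigenvalue is $\lambda/\kappa_g$. In our theorems, $\Oh(\cdot)$ hides
only absolute constants.

\medskip\noindent\textbf{Paper Organization:}
Section~\ref{sec:alg} rewrites the update shared by the two methods, and
Section~\ref{sec:ass} lists the assumptions. The theorems are stated in
Sections~\ref{sec:gen} and~\ref{sec:fin}, and Section~\ref{sec:rel} compares
our argument with earlier ones. The proofs are in
Appendices~\ref{app:basic}--\ref{app:fin}, and Appendix~\ref{app:ex} contains
an example concerning the first stage.

\section{The Inexact Primal-Dual Hybrid Algorithm as Two Moving Averages}
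\label{sec:alg}

Fix a step size $s>0$ and pairs $\alpha,\gamma$. Put $A=\frac\gamma2(I-W)$ and
$a=\gamma\lambda/2$, so that the nonzero eigenvalues of $A$ in each block lie in
$[a/\kappa_g,a]$. Let $G_t$ be an unbiased estimate of $F(\bz_t)$. The update
IPDHG of \cite[Algorithms 1 and 4]{snb} starts from a feasible $\bz_0$ with
$D_0=0$ and $H_0=\bz_0$, and reads
\begin{equation}\label{ipdhg}
\begin{gathered}
\nu_t=\bz_t-sG_t-sD_t,\qquad \hat\nu_t=H_t+Q(\nu_t-H_t),\\
D_{t+1}=D_t+\tfrac1sA\hat\nu_t,\qquad
H_{t+1}=H_t+\alpha(\hat\nu_t-H_t),\qquad
\bz_{t+1}=\prox_s(\nu_t-A\hat\nu_t).
\end{gathered}
\end{equation}
The compressor $Q$ and the map $\prox_s$ act on each node and block separately.
The latter is the proximal map of $sg$ over $\X$ in the $x$-block and of $sr$
over $\Y$ in the $y$-block. The nodes maintain $WH_t$, so after one initial
exchange they transmit only $Q(\nu_t-H_t)$.

Let $D^\star=JF^\star-F^\star$ and $H^\star=\bz^\star-sJF^\star$. Then
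$JD^\star=0$ and $AH^\star=0$, and the optimality conditions of \eqref{spp} say
that $\prox_s(H^\star)=\bz^\star$. Define
\[
w_t=\bz_t-\bz^\star,\quad d_t=s(D_t-D^\star),\quad h_t=H_t-H^\star,\quad
v_t=\nu_t-H^\star,\quad e_t=\hat\nu_t-\nu_t .
\]
Let $u_t=w_t-s(G_t-F^\star)$ be the error after a plain gradient step.
Proximal maps are nonexpansive, so \eqref{ipdhg} gives, in each block,
\begin{equation}\label{sys}
\boxed{\begin{aligned}
d_{t+1}&=d_t+A(u_t-d_t+e_t), &\qquad v_t&=u_t-d_t,\\
h_{t+1}&=h_t+\alpha(v_t-h_t+e_t), & \|w_{t+1}\|&\le\|(I-A)v_t-Ae_t\|.
\end{aligned}}
\end{equation}
Thus $d$ averages $u$ at rate $A$ and leaves the residual $v$. In turn, $h$
averages $v$ at rate $\alpha$, and its residual $v-h$ is what gets compressed.

\section{Assumptions}\label{sec:ass}

The first three assumptions are common to both settings. Each call to an oracle
or to $Q$ uses fresh randomness.

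\begin{assumption}\label{a:convex}
Every $f_i$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in
$y$, where $0<\mu_x,\mu_y\le L$.
\end{assumption}

\begin{assumption}\label{a:Q}
For some $\delta\ge0$ and all $u$, we have $EQ(u)=u$ and
$E\|Q(u)-u\|^2\le\delta\|u\|^2$.
\end{assumption}

\begin{assumption}\label{a:W}
$W$ is symmetric, stochastic and compatible with the network. Its eigenvalues
lie in $(-1,1]$, and the eigenvalue $1$ is simple.
\end{assumption}

Call a possibly random function $\varphi$ \emph{block smooth} if, for all
$\mathsf p,\mathsf q\in\{x,y\}$,
\[
E\|\nabla_{\mathsf p}\varphi(z)-\nabla_{\mathsf p}\varphi(z')\|^2
\le L_{\mathsf{pq}}^2\|z-z'\|^2
\quad\text{whenever $z,z'$ differ only in block $\mathsf q$.}
\]

\begin{assumption}[General stochastic setting]\label{a:gen}
Every $f_i(\cdot\,;\xi^i)$ is block smooth, $EF_i(z;\xi^i)=F_i(z)$, and
$E\|F_i(z^\star;\xi^i)-F_i(z^\star)\|^2\le\sigma^2$.
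\end{assumption}

\begin{assumption}[Finite sum setting]\label{a:fin}
Every $f_{ij}$ is block smooth.
\end{assumption}

These conditions follow from those of \cite{snb}. Only one case needs a word.
Assumption D.2 there bounds
$\tau^2=E\|\nabla_xf_i(x,y;\xi^i)-\nabla_xf_i(x',y;\xi^i)\|^2$ by $2L_{xx}$
times the Bregman distance of $f_i(\cdot,y)$. Averaging this bound over the two
orders of $x,x'$ gives
\[
\tau^2\le L_{xx}\langle\nabla_xf_i(x,y)-\nabla_xf_i(x',y),x-x'\rangle
\le L_{xx}\,\tau\,\|x-x'\|,
\]
which is our condition for $L_{xx}$. The same holds for $L_{yy}$.

\section{General Stochastic Setting}\label{sec:gen}

Let $c=1-1/\sqrt2$ and $\rho=c/(16(1+\delta)^2\kappa_f^2\kappa_g)$.

\begin{quote}
\textbf{Oracle (GSGO):} Node $i$ draws $\xi^i$ and returns
$G_t^i=F_i(z_t^i;\xi^i)$.

\textbf{C-RDPSG} \cite[Algorithm 2]{snb}\textbf{:} Stage $k=0,1,\dots$ restarts
\eqref{ipdhg} from the current iterate $\bz_{k,0}$ with the parameters
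\[
s_k=\frac{\mu\,2^{-k/2}}{4L^2},\quad b_k=s_k\bmu-4s_k^2\Gamma,\quad
\alpha_k=\frac{b_k}{1+\delta},\quad \gamma_k=\frac{b_k}{2(1+\delta)^2\lambda}.
\]
It runs for $t_k=\big\lceil \ell_k/\big(-\log(1-\rho2^{-k/2})\big)\big\rceil$
steps, and its last iterate is $\bz_{k+1,0}$.
\end{quote}

We allow any numbers $\ell_k$ with
$\log\big(3+\frac{6\delta}{1+\delta}\big)\le\ell_k\le\ell$. The choice in
\cite{snb} is
\begin{equation}\label{M}
\ell_k=\log\frac{\max\{3M_x+6\sqrt\delta,\ 3M_y+6\sqrt\delta,\ 3\}}
{\min\{M_x,M_y\}},\qquad\text{where }\ M=1-\frac{\sqrt\delta\,\alpha}{1-a}
\end{equation}
is computed from the parameters of stage $k$. Since $0\le b_k\le\frac14$, both
$a$ and $\sqrt\delta\alpha$ are at most $\frac18$, so $\frac67\le M\le1$. Hence
this choice is allowed, with $\ell=\log(4+7\sqrt\delta)$.

Fix $\zeta>0$ with $\zeta^2\ge\|D^\star\|^2_{(I-W)^\dagger}$, and put
\[
\Delta_k=E\|\bz_{k,0}-\bz^\star\|^2,\qquad
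U=\frac{\sqrt\delta\,\|\nabla f(z^\star)\|^2}{mL^2\kappa_f^2},\qquad
V=\frac{(1+\delta)^2(\zeta^2+m\sigma^2\kappa_g)}{L^2}.
\]

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{a:convex}--\ref{a:gen} hold.

\textup{(a)} If $b_0\ge cs_0\mu$, then for every $K\ge0$,
\begin{equation}\label{genbound}
\Delta_K\le(7\Delta_0+U)\,2^{-K}+50V\,2^{-K/2}.
\end{equation}
For every $\epsilon>0$, C-RDPSG therefore reaches
$\Delta_{K(\epsilon)}\le\epsilon$ after
\[
K(\epsilon)=\Big\lceil\max\Big\{0,\ \log_2\frac{14\Delta_0+2U}{\epsilon},\
2\log_2\frac{100V}{\epsilon}\Big\}\Big\rceil
\]
stages. The number of oracle calls is
\begin{align*}
T_{\rm grad}(\epsilon)=\Oh\bigg(\ell\max\bigg\{&
\frac{(1+\delta)^2\|\bz_{0,0}-\bz^\star\|\kappa_f^2\kappa_g}{\sqrt\epsilon}
+\frac{(1+\delta)^2\delta^{1/4}\|\nabla f(z^\star)\|\kappa_f\kappa_g}
{\sqrt m\,L\sqrt\epsilon},\\
&\frac{(1+\delta)^4(\zeta^2\kappa_f^2\kappa_g+m\sigma^2\kappa_f^2\kappa_g^2)}
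{L^2\epsilon}\bigg\}\bigg),
\end{align*}
and the number of communication rounds is $T_{\rm grad}(\epsilon)+K(\epsilon)$.

\textup{(b)} With no condition on $b_0$, the same conclusions hold for all
$K\ge2\log_2t_0$ and all $0<\epsilon\le V/t_0$.
\end{theorem}

These are the bounds of \cite[Theorem 4.1]{snb}. The $\Oh$-notation there
absorbs $\zeta$, $\|\nabla f(z^\star)\|$ and $\ell$, all of which appear in the
derivation \cite[Appendix E]{snb}. We may also take $\ell_k=\log9$, which makes
$\ell$ an absolute constant.

The condition in (a) is used in the original proof, which asserts
$b_k\ge cs_k\mu$ for all $k$ \cite[proof of Corollary D.4]{snb}. That inequality
is true for $k\ge1$, but the $x$-block of $b_0$ vanishes when $\mu_x=\mu$ and
$L_{yx}=L$. So (a) covers every case that the original proof covers, and (b)
covers the rest. Appendix~\ref{app:ex} shows that a restriction as in (b) is
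necessary. One can always arrange to be in case (a) by running the method with
the larger, still valid, constant $2^{1/4}L$ in place of $L_{xx}$.
Theorem~\ref{thm:gen} is proved in Appendix~\ref{app:gen}.

\section{Finite Sum Setting}\label{sec:fin}

Node $i$ now keeps a feasible reference point $\tilde z^i_t$ and samples batch
$j$ with probability $p_{ij}$. Let $p_{\min}=\min_{i,j}p_{ij}>0$ and
$p\in(0,1]$.

\begin{quote}
\textbf{Oracle (SVRGO):} Node $i$ draws $j$ and returns
\[
G_t^i=\frac{F_{ij}(z_t^i)-F_{ij}(\tilde z_t^i)}{np_{ij}}+F_i(\tilde z_t^i).
\]
It sets $\tilde z_{t+1}^i=z_t^i$ with probability $p$, and
$\tilde z_{t+1}^i=\tilde z_t^i$ otherwise.

\textbf{C-DPSVRG} \cite[Algorithm 3]{snb}\textbf{:} Run \eqref{ipdhg} with
\begin{gather*}
s=\frac{\mu np_{\min}}{24L^2},\qquad
b=s\bmu-\frac{s^2(4\Gamma+8\Lambda)}{np_{\min}},\\
\alpha=\frac b{1+\delta},\qquad
\gamma=\frac{\min\{1,b/\sqrt\delta\}}{4(1+\delta)\lambda}.
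\end{gather*}
\end{quote}

A positive number divided by zero is read as $+\infty$. Put
$\tilde w_t=\tilde\bz_t-\bz^\star$ and $\beta=4s^2\Lambda/(np_{\min})$. With $M$
as in \eqref{M}, the initial error used in \cite{snb} is
\[
\tilde\Phi_0=\|w_0\|_M^2+\|d_0\|_{A^\dagger}^2+\sqrt\delta\,\|h_0\|^2
+\tfrac2p\|\tilde w_0\|_\beta^2 .
\]

\begin{theorem}\label{thm:fin}
Let Assumptions \ref{a:convex}--\ref{a:W} and \ref{a:fin} hold. Then C-DPSVRG
satisfies $E\|\bz_T-\bz^\star\|^2\le\frac43(1-\eta)^T\tilde\Phi_0$ for all $T$,
where
\[
\frac1\eta=\Oh\bigg(\max\bigg\{
\frac{\sqrt\delta(1+\delta)\kappa_g\kappa_f^2}{np_{\min}},\
(1+\delta)\kappa_g,\ \frac{(1+\delta)\kappa_f^2}{np_{\min}},\ \frac2p
\bigg\}\bigg).
\]
Hence its computation and communication complexities for accuracy
$\epsilon\le\tilde\Phi_0$ are
$\Oh\big(\eta^{-1}\log(4\tilde\Phi_0/(3\epsilon))\big)$.
\end{theorem}

This is \cite[Theorem 5.1]{snb}. The proof of \cite[Lemma F.5]{snb} applies a
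co-coercivity inequality to each $f_{ij}$. That requires $f_{ij}$ to be
convex-concave, which is not among the hypotheses. Our proof does not need it.

Our proof also does not need the memory rate $\alpha$ to be as small as $b$.
This allows a better tuning.

\begin{corollary}\label{cor:fin}
In the setting of Theorem~\ref{thm:fin}, keep $s$ but take
$\alpha=\frac1{2(1+\delta)}$ and
$\gamma=\frac1\lambda\min\{1,\frac{s\mu}{8\delta}\}$. Define $\Phi_0'$ like
$\tilde\Phi_0$, with $1$ in place of $M$ and $1+\delta$ in place of
$\sqrt\delta$. Then $E\|\bz_T-\bz^\star\|^2\le\frac87(1-\eta)^T\Phi_0'$, where
\[
\frac1\eta=\Oh\bigg(\frac{(1+\delta\kappa_g)\kappa_f^2}{np_{\min}}
+\kappa_g+\frac1p\bigg).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:fin}.

\section{Related Work}\label{sec:rel}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.37\textwidth}p{0.34\textwidth}}
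\toprule
\textbf{Task} & \textbf{Proof in \cite{snb}} & \textbf{This proof}\\
\midrule
Multiplier and memory & Separate expansions, matched in the norm of
$I-A-\alpha\sqrt\delta I$ (App.~C) & Lemma~\ref{lem:avg}, used twice\\[1mm]
Contraction & Potential with six or eight terms, once per method (App.~D, F)
& One substitution, shared by both methods\\[1mm]
Gradient step & Bregman distances and co-coercivity (App.~B, D, F)
& Monotonicity and a Lipschitz bound\\[1mm]
Parameters & Two feasibility analyses, with case distinctions (App.~D, F)
& The inequality $2\sqrt\delta\le1+\delta$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\noindent\textbf{Decentralized methods with compression:}
Update \eqref{ipdhg} is the saddle point form of LEAD \cite{lead} and Prox-LEAD
\cite{proxlead}. These combine NIDS \cite{nids} with the compression of
differences from \cite{diana}. The closest earlier argument is the Lyapunov
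analysis of \cite{proxlead}, which is followed in \cite{snb} and in its sequel
\cite{switch}. We know of no other proof of the two theorems. The methods of
\cite{kovalev,masha,ced} concern different settings: respectively no
compression, a central server, and smooth minimization. For smooth
minimization, a linear dependence on $\delta$ like that of
Corollary~\ref{cor:fin} was obtained in \cite{lead}.

\medskip\noindent\textbf{Analysis techniques:}
The pseudo-inverse norm for the multiplier comes from
\cite{nids,lead,proxlead}. Both cases of the expansion in Lemma~\ref{lem:avg}
occur as separate computations in \cite[Appendix C]{snb}, following
\cite{proxlead}. Treating stochastic descent-ascent through a strongly monotone
operator is standard \cite{bach,sgda}, and our variance bound is the usual one
for loopless SVRG \cite{lsvrg}.

Chaining gains around a loop is the small-gain method of control theory.
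Nedi\'c, Olshevsky and Shi \cite{diging} applied it to decentralized
optimization, using exponentially weighted maxima. Exponentially weighted sums
of squares appear in Lessard, Recht and Packard \cite{iqc}.

What we add is the reading \eqref{sys} of the algorithm as two averages in
series, and their elimination by a single inequality with gain one. A gain of
one matters because the gradient step contracts only by $1-b$. Like other
arguments of this type, ours could be rewritten with a potential, but its
weights come out of the substitution and need not be chosen or checked.
Table~\ref{tab} summarizes the comparison.

\section{Conclusion}

The guarantees for C-RDPSG and C-DPSVRG both follow from one inequality about
moving averages. The oracle enters only through hypothesis \eqref{oracle}
below, which involves neither the multiplier nor the compression memory. To
analyze another gradient estimator, it is enough to verify that hypothesis.

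\appendix

\section{Basic Inequalities}\label{app:basic}

\noindent\textbf{Discounted sums.}
Fix a horizon $T$ and $\eta\in[0,1)$, and put $q=1-\eta$. For a random sequence
$\phi$, define
\[
\en{\phi}_B=\sum_{t=0}^{T-1}q^{T-1-t}E\|\phi_t\|_B^2,\qquad
\en\phi=\en\phi_I .
\]
All sequences below have finite second moments, by induction on $t$. The
shifted sequence $\phi^+_t=\phi_{t+1}$ satisfies
\begin{equation}\label{shift}
\en{\phi^+}_B=q\en\phi_B+E\|\phi_T\|_B^2-q^TE\|\phi_0\|_B^2 .
\end{equation}

\begin{lemma}[Moving averages]\label{lem:avg}
Let $B$ be a symmetric matrix whose nonzero eigenvalues lie in $[\eta,1]$.
Suppose that $\phi_{t+1}=\phi_t+B(\psi_t-\phi_t+e_t)$, where
$\phi_0\in\operatorname{Range}(B)$ and $E(e_t\mid\phi_t,\psi_t)=0$. Then
\[
\en{\psi-\phi}_{I-B}\le\en\psi+\en e_B+q^TE\|\phi_0\|^2_{B^\dagger}.
\]
\end{lemma}

\begin{proof}
Every $\phi_t$ lies in $\operatorname{Range}(B)$, so expanding the square gives
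\[
\en{\phi^+}_{B^\dagger}
=\en\phi_{B^\dagger}+\big(\en\psi-\en\phi-\en{\psi-\phi}\big)
+\en{\psi-\phi}_B+\en e_B .
\]
The bracket is the cross term, by the identity
$2\langle\phi,\psi-\phi\rangle=\|\psi\|^2-\|\phi\|^2-\|\psi-\phi\|^2$. Since
$\eta B^\dagger\preceq I$, we have
$\en\phi_{B^\dagger}-\en\phi\le q\en\phi_{B^\dagger}$. By \eqref{shift}, the
left side is at least $q\en\phi_{B^\dagger}-q^TE\|\phi_0\|_{B^\dagger}^2$.
Cancel $q\en\phi_{B^\dagger}$.
\end{proof}

\noindent\textbf{The gradient step.}
Add the strong convexity and strong concavity inequalities for $f_i$ based at
$(x,y)$ and at $(x',y')$, evaluated at $(x',y)$ and $(x,y')$. The function
values in these four inequalities cancel, leaving
$\langle F_i(z)-F_i(z'),z-z'\rangle\ge\|z-z'\|_{\bmu}^2$. Since $G_t$ is
unbiased, expanding $\|u_t\|^2$ gives
\begin{equation}\label{mono}
\en u\le\en w_{1-2s\bmu}+s^2\en{G-F^\star}.
\end{equation}
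Also, passing from $z$ to $z'$ through $(x',y)$ shows that the field $F_\varphi$
of a block smooth $\varphi$ satisfies
\begin{equation}\label{lip}
E\|F_\varphi(z)-F_\varphi(z')\|^2\le2\|z-z'\|_\Lambda^2,
\qquad\text{where }\Lambda\le L^2+\Gamma\le2L^2 .
\end{equation}

\section{An Inequality Common to Both Settings}\label{app:main}

\begin{proposition}\label{prop:main}
Let Assumptions \ref{a:Q} and \ref{a:W} hold. Suppose that a pair $b$ and a
number $\eta\ge0$ satisfy
\begin{equation}\label{cond}
0<a\le\tfrac12,\qquad 0<(1+\delta)\alpha\le\tfrac12,\qquad
16a\delta\le b\le\tfrac14,\qquad
\eta\le\min\{b/2,\ \alpha,\ a/\kappa_g\},
\end{equation}
and that for some $S\ge0$,
\begin{equation}\label{oracle}
\en u\le\en w_{1-b}+S .
\end{equation}
Put $\theta=4a\delta/\alpha$ and
$P=E\|d_0\|_{A^\dagger}^2+E\|h_0\|_\theta^2$. Then
\[
E\|w_T\|^2\le\tfrac87\Big(q^T\big(E\|w_0\|^2+P\big)+S\Big).
\]
\end{proposition}

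\begin{proof}
We first work in one block, where $a,\alpha,b,\theta$ are numbers. By
Assumption~\ref{a:Q}, $e_t$ has mean zero given everything computed before it,
and $\en e\le\delta\en{v-h}$.

\emph{Step 1: eliminating the memory.} Lemma~\ref{lem:avg} with
$(\phi,\psi,B)=(h,v,\alpha I)$ gives
\[
(1-\alpha)\en{v-h}\le\en v+\alpha\delta\en{v-h}+q^TE\|h_0\|^2/\alpha .
\]
Since $1-\alpha-\alpha\delta\ge\frac12$, it follows that
\begin{equation}\label{noise}
2a\en e\le2a\delta\en{v-h}\le4a\delta\en v+q^T\theta E\|h_0\|^2 .
\end{equation}

\emph{Step 2: eliminating the multiplier.} Let $N=\en v_{I-A}+a\en e$. From
\eqref{sys} and $0\preceq A\preceq aI\preceq\frac12I$ we get
\[
\en{w^+}\le\en v_{(I-A)^2}+\en e_{A^2}\le N\qquad\text{and}\qquad\en v\le2N .
\]
We have $d_0\in\operatorname{Range}(A)$ because $Jd_0=0$. Lemma~\ref{lem:avg}
with $(\phi,\psi,B)=(d,u,A)$, followed by \eqref{noise}, gives
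\[
N\le\en u+2a\en e+q^TE\|d_0\|_{A^\dagger}^2\le\en u+8a\delta N+q^TP .
\]
As $8a\delta\le b/2$, we conclude that
\begin{equation}\label{gain}
\en{w^+}_{1-b/2}\le\en u+q^TP .
\end{equation}

\emph{Step 3: closing the loop.} Add \eqref{gain} over the two blocks. Apply
\eqref{shift} on the left and \eqref{oracle} on the right:
\[
q\en w_{1-b/2}+E\|w_T\|_{1-b/2}^2
\le\en w_{1-b}+S+q^T\big(E\|w_0\|^2+P\big).
\]
Since $q(1-b/2)\ge(1-b/2)^2\ge1-b$, the first term on each side can be dropped.
Finally, $1-b/2\ge\frac78$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

Fix a stage $k$, take $T=t_k$, and drop the index $k$ from the parameters.
Because $4sL^2=\mu2^{-k/2}$,
\begin{equation}\label{budget}
(1-2^{-k/2})s\mu\le b\le\tfrac14\qquad\text{and}\qquad
2s\bmu\ge b+4s^2(L^2+\Gamma).
\end{equation}
Here $a=b/(4(1+\delta)^2)$. Since $4\delta\le(1+\delta)^2$, the first three
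conditions of \eqref{cond} hold in each block where $b>0$, and
$\theta=\delta/(1+\delta)\le\min\{1,\sqrt\delta\}$. The restart gives
$h_0=w_0+sJF^\star$, and $\|JF^\star\|^2=\|\nabla f(z^\star)\|^2/m$. Therefore
\begin{equation}\label{init}
E\|w_0\|^2+\theta E\|h_0\|^2\le(1+2\theta)\Delta_k+2^{-k}U/8 .
\end{equation}
Let $G_t^\star$ be the oracle output at $\bz^\star$ for the samples of step $t$.
By \eqref{lip} and Assumption~\ref{a:gen},
\begin{equation}\label{var}
E\|G_t-G_t^\star\|^2\le2E\|w_t\|_\Lambda^2,\qquad EG_t^\star=F^\star,\qquad
E\|G_t^\star-F^\star\|^2\le m\sigma^2 .
\end{equation}

\subsection{Part (a)}

Suppose that $b\ge cs\mu$. By \eqref{budget}, this is automatic for $k\ge1$.
Take
\[
\eta=\rho2^{-k/2}=\frac{cs\mu}{4(1+\delta)^2\kappa_g}.
\]
Then $\eta\le a/\kappa_g\le\min\{b/2,\alpha\}$, so \eqref{cond} holds. By
\eqref{var}, $\en{G-F^\star}\le4\en w_\Lambda+2m\sigma^2/\eta$. Hence
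\eqref{mono} and \eqref{budget} give \eqref{oracle} with
$S=2s^2m\sigma^2/\eta$. Since $d_0=-sD^\star$,
$A^\dagger=\frac\lambda a(I-W)^\dagger$ and $\lambda\le2$,
\[
\|d_0\|_{A^\dagger}^2+S\le\frac{2s^2}{\eta\kappa_g}(\zeta^2+m\sigma^2\kappa_g)
=\frac2cV2^{-k/2}\le8V2^{-k/2}.
\]
The stage length ensures $q^T\le e^{-\ell_k}\le1/(3+6\theta)$. So
Proposition~\ref{prop:main} and \eqref{init} yield
\[
\Delta_{k+1}\le\tfrac87\Big(\tfrac13\Delta_k+\tfrac1{24}U2^{-k}+8V2^{-k/2}\Big)
\le\tfrac25\Delta_k+\tfrac1{10}U2^{-k}+10V2^{-k/2}.
\]
Now $\frac25+\frac1{10}=\frac12$ and $\frac25\cdot40+10\le40/\sqrt2$. Thus for
any $R\ge U$, the bound
\begin{equation}\label{ind}
\Delta_k\le R\,2^{-k}+40V2^{-k/2}
\end{equation}
passes from $k$ to $k+1$. It holds at $k=0$ with $R=7\Delta_0+U$, which proves
\eqref{genbound}.

At $K=K(\epsilon)$, each term of \eqref{genbound} is at most $\epsilon/2$. Since
$t_k\le1+\ell2^{k/2}/\rho$, a geometric sum gives
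\[
T_{\rm grad}(\epsilon)=\sum_{k<K(\epsilon)}t_k
=\Oh\bigg(\frac\ell\rho\max\bigg\{\sqrt{\frac{\Delta_0+U}\epsilon},\
\frac V\epsilon\bigg\}\bigg).
\]
Substituting $\rho$, $U$ and $V$ gives the stated bound. Each step and each
restart uses one round of communication. \qed

\subsection{Part (b)}

Only stage $0$ needs a new estimate, and it need not be a contraction. Take
$\eta=0$ and measure the multiplier from $0$, by setting $d_t'=d_t+sD^\star$
and $u_t'=u_t+sD^\star$. Then $d_0'=0$, and \eqref{sys} holds with $d',u'$ in
place of $d,u$. So the proof of Proposition~\ref{prop:main} applies to $d',u'$.
In a block with $b=0$, Steps 1 and 2 are not needed: there $A=0$ and $d'_t=0$,
so \eqref{sys} gives \eqref{gain} directly, with no term $P$.

We have $u_t'=w_t-s(G_t-F^\star-D^\star)$. Young's inequality and \eqref{var}
give
\begin{align*}
2s\langle w_t,D^\star\rangle&\le s^2L^2\|w_t\|^2+\|D^\star\|^2/L^2,\\
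E\|G_t-F^\star-D^\star\|^2&\le\tfrac32\cdot2E\|w_t\|_\Lambda^2
+3(m\sigma^2+\|D^\star\|^2).
\end{align*}
Expand $\|u'_t\|^2$ as in \eqref{mono}. Using \eqref{budget}, $3s^2\le1/L^2$ and
$\|D^\star\|^2\le2\zeta^2$, we obtain
\[
E\|u_t'\|^2\le E\|w_t\|_{1-b}^2+(2\|D^\star\|^2+m\sigma^2)/L^2
\le E\|w_t\|_{1-b}^2+4V .
\]
So \eqref{oracle} holds for $u'$ with $S=4t_0V$, and by \eqref{init},
\[
\Delta_1\le\tfrac87\big(3\Delta_0+U/8+4t_0V\big)\le R/2,
\qquad\text{where }R=7\Delta_0+U+10t_0V .
\]
Hence \eqref{ind} holds with this $R$ for all $k\ge1$. If $2^{K/2}\ge t_0$, then
$10t_0V2^{-K}\le10V2^{-K/2}$, which gives \eqref{genbound}. If
$\epsilon\le V/t_0$, then $K(\epsilon)\ge2\log_2t_0$, and the count of steps is
the same as in (a). \qed

\section{Proof of Theorem \ref{thm:fin}}\label{app:fin}

For the batch $j$ drawn at node $i$, let
$\chi(z)=(F_{ij}(z)-F_{ij}(z^\star))/(np_{ij})$. Averaging over $j$ and using
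\eqref{lip}, we get $s^2E_j\|\chi(z)\|^2\le\frac12\|z-z^\star\|_\beta^2$.
Moreover,
\[
G_t^i-F_i(z^\star)=\chi(z_t^i)-\big(\chi(\tilde z_t^i)-E_j\chi(\tilde z_t^i)\big).
\]
A variance is at most a second moment, so
$s^2\en{G-F^\star}\le\en w_\beta+\en{\tilde w}_\beta$.

The reference update gives
$\en{\tilde w^+}_\beta=(1-p)\en{\tilde w}_\beta+p\en w_\beta$. For
$\eta\le p/2$, identity \eqref{shift} turns this into
$\en{\tilde w}_\beta\le2\en w_\beta+\frac2pq^T\|\tilde w_0\|_\beta^2$. Since
$3\beta\le24s^2L^2/(np_{\min})=s\mu$, inequality \eqref{mono} now yields
\begin{equation}\label{svrg}
\en u\le\en w_{1-s\bmu}+\tfrac2pq^T\|\tilde w_0\|_\beta^2 .
\end{equation}
This gives \eqref{oracle} for every $b\le s\bmu$.

The parameters of C-DPSVRG satisfy
\[
\frac{np_{\min}}{144\kappa_f^2}=\frac{s\mu}6\le b\le s\bmu\le\frac1{24},
\qquad a=\frac{\min\{1,b/\sqrt\delta\}}{8(1+\delta)},
\]
because $4\Gamma+8\Lambda\le20L^2$ and $np_{\min}\le1$. Hence
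$16a\delta\le2b\sqrt\delta/(1+\delta)\le b$ and $\theta\le\sqrt\delta$. As in
Section~\ref{sec:gen}, $M\ge\frac67$. Let $\eta$ be the least of $p/2$, $b/2$,
$\alpha$ and $a/\kappa_g$ over both blocks. Then $1/\eta$ has the stated order
and \eqref{cond} holds. Proposition~\ref{prop:main} gives
\[
E\|w_T\|^2\le\tfrac87q^T\Big(\|w_0\|^2+\|d_0\|_{A^\dagger}^2+\|h_0\|_\theta^2
+\tfrac2p\|\tilde w_0\|_\beta^2\Big)\le\tfrac43q^T\tilde\Phi_0 ,
\]
as required. \qed

\subsection{Proof of Corollary \ref{cor:fin}}

Inequality \eqref{svrg} holds for any $\alpha$ and $\gamma$. Take $b=s\mu$, so
that $a=\min\{\frac12,\frac b{16\delta}\}$ and
$\theta\le b(1+\delta)/2\le1+\delta$. Then \eqref{cond} holds with
\[
\frac1\eta=\max\Big\{\frac2p,\ \frac2b,\ 2(1+\delta),\ 2\kappa_g,\
\frac{16\delta\kappa_g}b\Big\}.
\]
Apply Proposition~\ref{prop:main} and substitute
$1/b=24\kappa_f^2/(np_{\min})$. \qed

\section{Discussion on the First Stage of C-RDPSG}\label{app:ex}

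We show that the restriction in Theorem~\ref{thm:gen}(b) cannot be dropped.
This example is not used in the proofs above. Take $m=2$, $W=J$,
$\delta=\sigma=0$, $g=r=0$ and, for $0<\mu\le1$,
\[
f_1=\tfrac\mu2(x^2-y^2)-x,\qquad f_2=\tfrac\mu2(x^2-y^2)+x .
\]
Let $\Y=[-1,1]$ and $\X=[0,\bar x]$, where $\bar x$ is so large that it is not
reached during the stages considered. Start both nodes at $(1,0)$, and take all
four smoothness constants equal to $1$. (To make $L_{xy}=L_{yx}=1$ sharp, append
variables $x',y'$ started at $0$ and add $\frac\mu2(x'^2-y'^2)+x'y'$ to each
$f_i$.) Then $z^\star=0$, $L=\kappa_g=1$, $U=0$ and $\Delta_0=2$, and we may take
$\zeta^2=V=2$. In particular, $K(\epsilon)$ does not depend on $\mu$. We use the
original stage lengths, for which $\ell_k=\log3$.

Here $b_0=0$, so in stage $0$ node $1$ runs gradient descent towards its own
minimizer $1/\mu$. Since $(1-s_0\mu)^{t_0}\le(1-\rho)^{t_0}\le\frac13$, the stage
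ends with $x^1+x^2\ge2/(3\mu)$.

At every later step, $JD_t=0$ and $JA=0$. So $x^1+x^2$ is multiplied by
$1-s_k\mu$ before the projection, and the projection can only increase it.
Because $s_k\mu\le\frac14$ and $t_ks_k\mu\le\frac14+(4\log3)/c$, one stage reduces
this sum by at most an absolute factor. Therefore
$\Delta_K\ge C^{-K}\mu^{-2}$ for $K\ge1$, where $C>1$ is absolute.

Reaching the accuracy $\epsilon=1$ thus takes $\Omega(\log\kappa_f)$ stages as
$\mu\to0$, while $K(1)$ stays bounded. Since $t_0=\Theta(\kappa_f^2)$ in this
example, the threshold $2\log_2t_0$ in Theorem~\ref{thm:gen}(b) has the right
order.

\end{document}
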